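# THE LASSO AS A QUADRATURE RULE IN NEARLY SINGULAR DESIGNS

Claude

*Autonomous unpublished manuscript*

We study the lasso when the true coefficients are nonnegative and the standardized predictors, drawn from a smooth and asymptotically stationary family, become perfectly correlated. For tuning parameters in explicit ranges, and sufficiently small noise, the lasso converges to a Gauss quadrature rule for the coefficients, or to its discrete analog. For stationary designs on a fine grid and a limiting coefficient distribution with infinite support, we obtain the limiting path between these ranges in closed form. When normal noise dominates, the limit is a random choice between two quadrature rules.

## 1. INTRODUCTION

Suppose that we observe
$$Y_i=\beta_0+\boldsymbol x_i^T\boldsymbol\beta+\varepsilon_i,\qquad i=1,\dots,n,$$
where the errors are independent and identically distributed with mean 0 and variance $\sigma^2\in(0,\infty)$. The $p$ predictors are nonrandom, centered, and scaled so that $C_n=n^{-1}\sum_i\boldsymbol x_i\boldsymbol x_i^T$ has unit diagonal. A Bridge estimator $\hat\beta_n$ (Frank and Friedman, 1993) is any minimizer of
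$$\sum_{i=1}^n(Y_i-\boldsymbol x_i^T\boldsymbol\phi)^2+\lambda_n\sum_{j=1}^p|\phi_j|^\gamma, \tag{1}$$
where $\lambda_n>0$ is nonrandom. Except in Section 3.2, we take $\gamma=1$, which gives the lasso (Tibshirani, 1996).

Knight (2008) studied these estimators when $C_n$ has a singular limit and $\lambda_n$ grows no faster than the convergence rate of ordinary least squares (OLS). His Example 1, with equicorrelated predictors, contains a curious observation: the lasso has no asymptotic bias when all the coefficients have the same sign. How large can $\lambda_n$ be before a bias appears, and what does the lasso estimate once it has appeared?

In that example the answer is simple. For positive coefficients the lasso shifts OLS by $-(\lambda_n/2n)C_n^{-1}\mathbf 1$, and $C_n^{-1}\mathbf 1$ is bounded, so the shift vanishes whenever $\lambda_n=o(n)$. Designs with higher order near singularity (Knight, 2008, Sect. 3.1) can behave quite differently. Take the slowly varying regressors $\{\log(i+1)\}^j$, $j=1,\dots,5$, of the type studied by Phillips (2007). Standardize them, give each the coefficient 1, and let $\lambda_n=n/(\log n)^\alpha$. We will see that
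$$\hat\beta_n\xrightarrow{p}\begin{cases}(0,\,0,\,5,\,0,\,0)&\text{if }0<\alpha<2,\\[2pt] (\tfrac56,\,\tfrac53,\,0,\,\tfrac53,\,\tfrac56)&\text{if }2<\alpha<4,\\[2pt] (1,\,1,\,1,\,1,\,1)&\text{if }4<\alpha<6.\end{cases} \tag{2}$$
The only predictor with a nonzero limit in the first range is the only one with a zero limit in the second.

To explain (2), regard the coefficients as a measure on the labels of the predictors. In the $m$th range, the lasso reproduces the first $2m$ moments of this measure and makes the next moment as small as possible. On a continuum of labels, this characterizes the $m$-point Gauss quadrature rule. Theorem 1 proves this for nonnegative coefficients in smooth, asymptotically stationary designs with small enough noise. The limit does not depend on the correlation function. Theorem 2 describes the passage from one rule to the next for stationary designs on a fine grid. Theorem 3 shows that normal noise can produce Radau and Lobatto rules as well.

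Our asymptotics correspond to the "flat limit" of kernel approximation (Driscoll and Fornberg, 2002). In that limit, quadratic penalties lead to polynomial regression (Barthelmé, Amblard, Tremblay, and Usevich, 2023). Karvonen and Särkkä (2020), following a conjecture of O'Hagan (1991), showed that optimal Gaussian kernel quadrature rules on an interval, if unique, tend to Gauss rules. Their problem has no noise and no penalty, and the number of nodes is prescribed.

The closest work on the lasso is that of Denoyelle, Duval, and Peyré (2017), who consider $N$ positive spikes at distances of order $h$. Under a nondegeneracy condition, they recover the spikes when the noise and $\lambda_n/n$ are small relative to $h^{2N-1}$. Their candidate locations cover the whole line or circle, whereas ours stay within the cluster. Their theorem concerns the range in which the lasso is consistent; we identify its limits beyond that range.

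## 2. LIMITS OF THE LASSO

Label the predictors by points $t_1<\dots<t_p$ of a fixed interval $[0,L]$, and let $T_n$ be the set of labels. The labels, their number, and the true coefficient vector $\beta_n$ may depend on $n$. We identify a vector $\phi$ with the signed measure having mass $\phi_j$ at $t_j$. Its negative part is $\phi^-$, its total variation is $\|\phi\|_1$, and $\mu_l(\phi)=\int t^l\,d\phi$.

We write $\hat\beta_n\xrightarrow{p}Q$ if $\|\hat\beta_n\|_1=O_p(1)$ and $\int f\,d\hat\beta_n\xrightarrow{p}\int f\,dQ$ for each continuous $f$. For fixed labels, this is ordinary convergence in probability. The notation $a_n\ll b_n$ means $a_n=o(b_n)$.

We will use the following conditions.

**(A1)** $T_n$ converges to a compact set $T$ in Hausdorff distance, $\beta_n\ge0$, and $\beta_n$ converges weakly to a finite measure $\beta\ne0$.

**(A2)** The entries of $C_n$ are $R_n(ht_j,ht_l)$, where $h=h_n\downarrow0$ and $R_n$ is a smooth nonnegative definite kernel on $[0,1]^2$ with $R_n(s,s)=1$. Each derivative of $R_n$, including that of order 0, converges uniformly to the corresponding derivative of a kernel $R$. The matrices $[\partial_1^a\partial_2^bR(0,0)]_{0\le a,b\le k}$ are nonsingular for all $k$.

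**(A3)** $R(s,s')=\rho(\kappa(s)-\kappa(s'))$, where $\kappa$ is smooth with $\kappa'(0)>0$, and $\rho$ is the characteristic function of a symmetric distribution with infinite support and moments of all orders. Each derivative of $R_n-R$ at the origin is $O(h)$.

We call the design *stationary* if $R_n(s,s')=\rho(s-s')$ for such a $\rho$. This models lags of a smooth series, taken over a span that is short relative to its correlation length. Stationary designs satisfy (A2) and (A3). So do the regressors in (2), as Example 1 will show.

Our limits are defined by a classical moment problem (Karlin and Studden, 1966). Let $K_j$ be the convex cone of vectors $(\mu_0(\phi),\dots,\mu_{j-1}(\phi))$ obtained from nonnegative measures $\phi$ on $T$.

**LEMMA 1.** *A point of $K_j$ that is not an interior point comes from exactly one nonnegative measure on $T$. For $k\ge1$, among the nonnegative measures on $T$ that share $\mu_0,\dots,\mu_{k-1}$ with $\beta$, exactly one minimizes $\mu_k$ and exactly one maximizes it.*

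**Proof.** A supporting hyperplane at the point gives a nonzero polynomial of degree less than $j$ that is nonnegative on $T$ and has integral 0 under every representing measure. These measures are carried by its zeros, of which there are at most $j-1$. The moments then determine the masses. For the second statement, extremal measures exist by compactness, and their moment vectors are not interior to $K_{k+1}$. ■

Denote the minimizer by $Q_k^-$ and the maximizer by $Q_k^+$. Suppose that $T=[0,L]$ and that $\beta$ has infinite support. Then $Q_{2m}^-$ is the $m$-point Gauss rule for $\beta$, and $Q_{2m}^+$ is the $(m+1)$-point Lobatto rule. The measures $Q_{2m-1}^-$ and $Q_{2m-1}^+$ are the $m$-point Radau rules with a node at $0$ and at $L$, respectively. For finite $T$ we obtain discrete analogs of these rules.

We next describe the design geometrically. Let $g=g_n$ be a smooth curve in a real Hilbert space with $\langle g(s),g(s')\rangle=R_n(s,s')$. Each derivative of $g$ is bounded uniformly in $s$ and $n$. Apply Gram–Schmidt orthonormalization to $g(0),g'(0),\dots$ to obtain $e_0,e_1,\dots$; any fixed number of steps is possible for large $n$. Let $\Pi_k$ be the projection onto the span of $e_0,\dots,e_k$.

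Put $c_{nl}=\langle g^{(l)}(0),e_l\rangle/l!$. Let $\xi_{nl}$ be the coefficient of $g(0)$ when $e_l$ is written as a combination of $g(0),\dots,g^{(l)}(0)$. These numbers are smooth functions of finitely many derivatives of $R_n$ at the origin, so they have limits $c_l>0$ and $\xi_l$.

The vector $\sum_{l\le k}\xi_{nl}e_l$ has inner product 1 with $g(0)$ and is orthogonal to $g'(0),\dots,g^{(k)}(0)$. Taylor's theorem therefore gives, uniformly on $[0,L]$,
$$P_{nl}(t):=\frac{\langle g(ht),e_l\rangle}{c_{nl}h^l}=t^l+O(h),\qquad \|(I-\Pi_k)g(ht)\|=O(h^{k+1}), \tag{3}$$
$$\sum_{l=0}^k\xi_{nl}\langle g(ht),e_l\rangle=1+O(h^{k+1}). \tag{4}$$

The signs of the $\xi_l$ will decide which rule appears. The positivity in the next lemma corresponds to Proposition 5 of Denoyelle et al. (2017).

**LEMMA 2.** *Under (A2) and (A3), $\xi_l>0$ for even $l$ and $\xi_{nl}=O(h)$ for odd $l$. In a stationary design, $\xi_{nl}=0$ for odd $l$, and*
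$$\frac{c_{2m}\xi_{2m}}{c_{2m-1}^2}=\frac{2m-1}{2m}\,\frac{\xi_{2m-2}}{c_{2m-2}}. \tag{5}$$

**Proof.** Represent $\rho(s-s')$ by the functions $\omega\mapsto e^{i\omega s}$, integrated against the distribution in (A3). The orthonormal polynomials $q_l$ of this distribution have the parity of $l$ and satisfy
$$\omega q_l=b_{l+1}q_{l+1}+b_lq_{l-1},\qquad b_1,b_2,\ldots>0.$$
Gram–Schmidt orthonormalization of the derivatives $(i\omega)^l$ produces $i^lq_l$. Hence $c_l=b_1\cdots b_l/l!$ and $\xi_l=i^lq_l(0)$. It follows that $\xi_l=0$ for odd $l$, that $\xi_0=1$, and that $\xi_{2m}=(b_{2m-1}/b_{2m})\xi_{2m-2}$. This gives (5).

By the chain rule, the reparametrization $\kappa$ changes neither the orthonormal vectors nor the $\xi_l$. Finally, (A3) gives $\xi_{nl}-\xi_l=O(h)$. ■

We can now expand the objective function. Put
$$\tau=\frac{\lambda_n}{2n},\qquad \eta=\tau+n^{-1/2},\qquad X\phi=\int g(ht)\,d\phi(t),\qquad M_{nl}(\phi)=\int P_{nl}\,d\phi.$$
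With the inner product $a^Tb/n$, the column space of the design is isometric to the span of $\{g(ht):t\in T_n\}$. Let $\zeta$ be the image under this isometry of the projected error vector. Apart from a constant, (1) divided by $n$ is
$$Z_n(\phi)=\|X\psi\|^2-2\langle\zeta,X\psi\rangle+2\tau\|\phi\|_1,\qquad \psi=\phi-\beta_n.$$

For nonrandom $v$, the variable $\langle\zeta,v\rangle$ has mean 0 and variance at most $\sigma^2\|v\|^2/n$. Thus $\langle\zeta,e_l\rangle=O_p(n^{-1/2})$, and
$$\sup_s|\langle\zeta,g^{(l)}(s)\rangle|\le|\langle\zeta,g^{(l)}(0)\rangle|+\int_0^1|\langle\zeta,g^{(l+1)}(s)\rangle|\,ds=O_p(n^{-1/2}).$$
Only finitely many $l$ will be needed. We may therefore restrict attention to events, of probability as close to 1 as we please, on which these terms are $O(n^{-1/2})$. It suffices to prove convergence along an arbitrary sequence of outcomes from these events, and we fix such a sequence from now on. Taylor's theorem gives
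$$\langle\zeta,(I-\Pi_k)g(ht)\rangle=O(n^{-1/2}h^{k+1}). \tag{6}$$

Define $w_{nl}=\tau\xi_{nl}-\langle\zeta,e_l\rangle=O(\eta)$. Because $\beta_n\ge0$, we have $\|\phi\|_1-\|\beta_n\|_1=\mu_0(\psi)+2\|\phi^-\|_1$. By (3), (4), and (6), for each fixed $k$,
$$Z_n(\phi)-Z_n(\beta_n)=\sum_{l=0}^k\left[\{c_{nl}h^lM_{nl}(\psi)+w_{nl}\}^2-w_{nl}^2\right]+4\tau\|\phi^-\|_1+E_{nk}, \tag{7}$$
where
$$E_{nk}=\|(I-\Pi_k)X\psi\|^2+O(\eta h^{k+1})\|\psi\|_1.$$
In particular, $E_{nk}=O(h^{2k+2}+\eta h^{k+1})$ when $\|\phi\|_1$ is bounded.

The inequality $Z_n(\hat\beta_n)\le Z_n(\beta_n)$ and (6) also give, for $k\ge1$,
$$2\tau\|\hat\beta_n\|_1\le2\tau\|\beta_n\|_1+\|\Pi_{k-1}\zeta\|^2+O(n^{-1/2}h^k)\,(\|\hat\beta_n\|_1+\|\beta_n\|_1).$$
Consequently,
$$\|\hat\beta_n\|_1=O(1)\quad\text{if }\lambda_n\to\infty\text{ and }n^{-1/2}h^k\ll\tau\text{ for some }k\ge1. \tag{9}$$

The terms in (7) have different orders, and the large ones become constraints in the limit. This is the epi-convergence idea used by Knight (2008). We prove the version that we need.

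**LEMMA 3.** *Assume (A1) and (A2). Suppose that $\|\phi_n\|_1=O(1)$ and that $\phi_n$ minimizes*
$$\sum_{l<j}A_{nl}\{M_{nl}(\phi)-z_{nl}\}^2+B_n\|\phi^-\|_1+G_n(\phi)$$
*over signed measures on $T_n$. Here $A_{nl}\to\infty$, $B_n\to\infty$, and $(z_{nl})_{l<j}$ tends to an interior point $z$ of $K_j$. Suppose that $G_n(\phi_n')\to G(\phi')$ whenever $\phi_n'\to\phi'$ weakly with $\|\phi_n'\|_1$ bounded, where $G$ is a continuous function of finitely many moments. Then every weak limit point of $\phi_n$ minimizes $G$ among the nonnegative measures on $T$ with moment vector $z$.*

**Proof.** Call these measures feasible. Because $K_j$ has an interior point, $T$ contains distinct points $u_1,\dots,u_j$. Subtracting from $z$ a small multiple of the moments of unit masses at these points leaves a point of $K_j$. Hence some feasible $\phi^\circ$ has an atom at every $u_i$.

Let $\phi$ be feasible, and put $\phi^a=(1-a)\phi+a\phi^\circ$ with $0<a<1$. Move the mass of $\phi^a$ to the nearest points of $T_n$. Then adjust the masses at the images of $u_1,\dots,u_j$ so that $M_{nl}=z_{nl}$ for all $l<j$. By (3), the matrix of this linear system tends to a nonsingular Vandermonde matrix. The adjustments are therefore $o(1)$ and preserve nonnegativity for large $n$. Thus the upper limit of the minimum value is at most $G(\phi^a)$. Letting $a\downarrow0$, it is at most $G(\phi)$.

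If $\phi_n\to\phi_\infty$ along a subsequence, then $G_n(\phi_n)\to G(\phi_\infty)$. The other terms are nonnegative and must stay bounded. Hence $\phi_\infty$ is feasible and $G(\phi_\infty)\le G(\phi)$. ■

**LEMMA 4.** *Assume (A1) and (A2), and let $k\ge1$. Suppose that $\lambda_n\to\infty$, $\tau\to0$, and*
$$\eta\ll h^{k-2},\qquad n^{-1/2}\ll h^{k-1},\qquad n^{-1/2}h^k\ll\tau, \tag{10}$$
$$w_{nl}=o(h^l)\quad(l<k),\qquad h^k+\eta h\ll|w_{nk}|. \tag{11}$$
*Then $\hat\beta_n\to Q_k^-$ along those $n$ for which $w_{nk}>0$, and $\hat\beta_n\to Q_k^+$ along the others. Moreover, $\|X(\hat\beta_n-\beta_n)\|=O(\eta)$.*

**Proof.** By (9), $\|\hat\beta_n\|_1$ is bounded. Put $\hat\psi=\hat\beta_n-\beta_n$. Use (7) with $k-1$ in place of $k$, and note that $h^k=O(\eta)$. This gives
$$\sum_{l<k}\{c_{nl}h^lM_{nl}(\hat\psi)+w_{nl}\}^2+\|(I-\Pi_{k-1})X\hat\psi\|^2+4\tau\|\hat\beta_n^-\|_1=O(\eta^2), \tag{12}$$
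which proves the last assertion.

Suppose first that the moment vector of $\beta$ is interior to $K_k$. Divide (7) by $|w_{nk}|h^k$ and discard constants. The result has the form required by Lemma 3, with $j=k$ and
$$A_{nl}=\frac{c_{nl}^2h^{2l-k}}{|w_{nk}|},\qquad B_n=\frac{4\tau}{|w_{nk}|h^k},\qquad z_{nl}=M_{nl}(\beta_n)-\frac{w_{nl}}{c_{nl}h^l}.$$
By (10) and (11), $A_{nl}$ and $B_n$ diverge and $z_{nl}\to\mu_l(\beta)$. The remaining terms converge to $G(\phi)=\pm2c_k\mu_k(\phi-\beta)$, with the sign of $w_{nk}$. Lemmas 1 and 3 give the result.

Now suppose that the moment vector is not interior to $K_k$. Then $k\ge2$ and $Q_k^-=Q_k^+=\beta$. By (12),
$$\|\hat\beta_n^-\|_1=O(\tau+1/\lambda_n)\to0,\qquad M_{nl}(\hat\psi)=O(\eta/h^l)\quad(l<k).$$
Every limit point is therefore nonnegative and shares $\mu_0,\dots,\mu_{k-2}$ with $\beta$. If these moments are not interior to $K_{k-1}$, Lemma 1 finishes the proof.

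Otherwise, it remains to show that $\mu_{k-1}(\hat\psi)\to0$. By passing to subsequences, we need consider only two cases. If $\tau=O(h^{2k-2})$, then $\eta\ll h^{k-1}$ and the preceding bound suffices. If $\tau/h^{2k-2}\to\infty$, use (7) with $k-1$ in place of $k$, and divide by $h^{2k-2}$. Lemma 3 applies with $j=k-1$ and $G(\phi)=c_{k-1}^2\mu_{k-1}(\phi-\beta)^2$. The minimum of $G$ is 0, attained at $\beta$, as required. ■

The following is our main result.

**THEOREM 1.** *Assume (A1)–(A3). Suppose that, for a fixed integer $m\ge1$,*
$$h^{2m}\ll\frac{\lambda_n}{n}\ll h^{2m-2},\qquad \frac{\lambda_n}{\sqrt n}\to\infty,\qquad \sqrt n\,h^{2m-1}\to\infty. \tag{13}$$
*Then $\hat\beta_n\xrightarrow{p}Q_{2m}^-$. With probability tending to 1, all components of $\hat\beta_n$ are nonnegative and at most $2m$ are nonzero.*

**Proof.** Take $k=2m$. Then $\eta\sim\tau$, and (10) holds. For $l\le2m-2$ we have $w_{nl}=O(\tau)=o(h^l)$. Lemma 2 gives
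$$w_{n,2m-1}=O(\tau h+n^{-1/2})=o(h^{2m-1}),\qquad w_{n,2m}/\tau\to\xi_{2m}>0.$$
Thus (11) holds, and Lemma 4 gives the limit.

Let $r=\zeta-X\hat\psi$ and $F(s)=\langle g(s),r\rangle$. The optimality conditions give $F(ht_j)=\tau\,\mathrm{sgn}(\hat\beta_{nj})$ whenever $\hat\beta_{nj}\ne0$. By Lemma 4, the derivatives of $F$ up to order $k+1$ are $O(\tau)$. In particular, $F$ varies by only $O(\tau h)$ on $[0,hL]$. All nonzero components therefore have the same sign, which is positive because their sum tends to $\mu_0(\beta)>0$.

Suppose that $k+1$ components are nonzero for infinitely many $n$. By Rolle's theorem, $F-\tau$ and its first $k$ derivatives each vanish somewhere in $[0,hL]$. Their values at 0 are then $O(\tau h)$. The definition of $\xi_{nk}$ gives $\langle e_k,r\rangle=\tau\xi_{nk}+O(\tau h)$. On the other hand,
$$\langle e_k,r\rangle=\langle\zeta,e_k\rangle-c_{nk}h^kM_{nk}(\hat\psi)=O(n^{-1/2}+h^k)=o(\tau).$$
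This contradicts $\xi_k>0$. ■

For $m=1$ and $T=[0,L]$, the lasso moves the sum of the coefficients to their mean label. In a lag model, this is the mean lag, which need not have a nonzero coefficient. For $m=2$, the limit has at most two atoms and matches the total, mean, variance, and third moment.

Lemma 4 also applies without (A3). If $\xi_k\ne0$ and $h^k+n^{-1/2}\ll\tau\ll h^{k-1}$, the limit is $Q_k^-$ for $\xi_k>0$ and $Q_k^+$ for $\xi_k<0$. The role of (A3) is to suppress the odd orders and fix the signs of the even ones.

**Example 1**

Standardize the predictors $\{\log(i+1)\}^j$, $j=1,\dots,p$, and let $t_j=j$. Put
$$h=\frac1{\log(n+1)},\qquad u_i=\log\frac{i+1}{n+1},\qquad v_i=\frac{\log(1+hu_i)}h.$$
The $j$th predictor, before standardization, is proportional to $e^{hjv_i}$. We may therefore take $R_n(s,s')$ to be the sample correlation of $f(s,v_i)$ and $f(s',v_i)$, where $f(s,v)=\int_0^ve^{sw}\,dw$.

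For $v\le0$ and $0\le s\le1$, each partial derivative of $f$ is bounded by a polynomial in $|v|$. If $i+1\ge\sqrt{n+1}$, then $|v_i-u_i|\le hu_i^2$. The other indices form a fraction $O(n^{-1/2})$ of the sample and have $|v_i|=O(\log^2n)$. Thus the relevant sample means differ by $O(h)$, uniformly in $s$ and $s'$, from the expectations obtained with $v=\log U$, where $U$ is uniform on $(0,1)$.

The limiting variances are bounded away from 0. Hence each derivative of $R_n-R$ is uniformly $O(h)$, where
$$R(s,s')=\frac{\sqrt{(1+2s)(1+2s')}}{1+s+s'}=\operatorname{sech}\{\kappa(s)-\kappa(s')\},\qquad \kappa(s)=\tfrac12\log(1+2s).$$
Since sech is the characteristic function of the hyperbolic secant distribution, (A2) and (A3) hold. For $\lambda_n=n/(\log n)^\alpha$, condition (13) holds when $2m-2<\alpha<2m$.

Now let $p=5$ and $\beta=(1,1,1,1,1)$. The three vectors in (2) share two, four, and six moments with $\beta$, respectively. They annihilate the monic polynomials
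$$(t-3)^2,\qquad (t-1)(t-2)(t-4)(t-5),\qquad t\prod_{j=1}^5(t-j),$$
which are nonnegative on $T$. They are therefore $Q_2^-$, $Q_4^-$, and $Q_6^-$, and (2) follows. In the second range, Theorem 1 also shows that the selected set is exactly $\{1,2,4,5\}$ with probability tending to 1.

We turn to the boundary between two ranges. Suppose that $T=[0,L]$ and that $\beta$ has infinite support. Its monic orthogonal polynomials satisfy
$$\pi_l(t)=(t-a_l)\pi_{l-1}(t)-v_{l-1}\pi_{l-2}(t).$$
Let $J$ be the symmetric tridiagonal matrix with diagonal $a_1,\dots,a_m$ and off-diagonal $\sqrt{v_1},\dots,\sqrt{v_{m-1}}$. The *rule* of such a matrix is the measure whose $l$th moment is $\mu_0(\beta)(J^l)_{11}$ for all $l$; it is carried by the eigenvalues. The rule of $J$ is the Gauss rule $Q_{2m}^-$ (Golub and Welsch, 1969).

For $m\ge2$ and $0\le\theta\le1$, put
$$S=a_1+\dots+a_{m-1},\qquad a(\theta)=\frac{ma_m+(1-\theta)S}{m+(m-1)(1-\theta)}.$$
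Define $J(\theta)$ by replacing $v_{m-1}$ with $\theta v_{m-1}$ and $a_m$ with $a(\theta)$. The rules of $J(1)$ and $J(0)$ are the Gauss rules with $m$ and $m-1$ points.

**THEOREM 2.** *Assume (A1) and a stationary design, with $T=[0,L]$ and $\beta$ having infinite support. Let $m\ge2$, and suppose that $\tau/h^{2m-2}\to\tau_0\in(0,\infty)$ and $\sqrt n\,h^{2m-1}\to\infty$. Put*
$$d=\frac{\tau_0\,\xi_{2m-2}}{c_{2m-2}},\qquad N=\int\pi_{m-1}^2\,d\beta,\qquad \theta=\max(1-d/N,\,0).$$
*Then $\hat\beta_n$ converges in probability to the rule of $J(\theta)$.*

**Proof.** By (9), $\|\hat\beta_n\|_1$ is bounded. Write $\Delta_l=\mu_l(\phi-\beta)$. A measure with infinite support has an interior moment vector in every $K_j$, by the argument of Lemma 1. Also, $w_{nl}=o(h^l)$ for $l<2m-2$, and Lemma 2 gives
$$\frac{w_{n,2m-2}}{c_{2m-2}h^{2m-2}}\to d,\qquad w_{n,2m-1}=o(h^{2m-1}),\qquad \frac{w_{n,2m}}{h^{2m-2}}\to\tau_0\xi_{2m}.$$

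Suppose that $d\ge N$. Take $k=2m-2$ in (7) and divide by $c_k^2h^{2k}$. By Lemma 3, each limit point minimizes
$$(\Delta_{2m-2}+d)^2=\left(\int\pi_{m-1}^2\,d\phi+d-N\right)^2$$
over $\phi\ge0$ with $\Delta_l=0$ for $l<2m-2$. The unique minimizer is carried by the zeros of $\pi_{m-1}$. It is $Q_{2m-2}^-$, the rule of $J(0)$.

Now suppose that $d<N$. Take $k=2m$ in (7) and divide by $c_{2m-1}^2h^{4m-2}$. We apply Lemma 3 with $j=2m-1$. The limiting constraints are
$$\phi\ge0,\qquad \Delta_l=0\quad(l<2m-2),\qquad \Delta_{2m-2}=-d. \tag{14}$$
They specify an interior point of $K_{2m-1}$, because $\theta\beta+(1-\theta)Q_{2m-2}^-$ satisfies them. By (5), the limiting objective is
$$G(\phi)=\Delta_{2m-1}^2+\nu\Delta_{2m},\qquad \nu=\frac{(2m-1)d}{m}.$$

Let $\phi^*$ be the rule of $J(\theta)$. We first check that it is carried by $[0,L]$. The number $a(\theta)$ is a weighted average of $a_m$ and $S/(m-1)$, both in $[0,L]$, and the weight of $a_m$ is at least $\theta$. Hence $a(\theta)\ge\theta a_m$ and $L-a(\theta)\ge\theta(L-a_m)$. With $D=\mathrm{diag}(1,\dots,1,\sqrt\theta)$, it follows that
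$$J(\theta)\succeq DJD\succeq0,\qquad LI-J(\theta)\succeq D(LI-J)D\succeq0.$$

The $(1,1)$ entries of the powers of $J(\theta)$ up to $2m-3$ do not involve its last row or column. Thus $\phi^*$ and $\beta$ have the same moments up to that order. The recurrence gives
$$\int\pi_{m-1}^2\,d\phi^*=\theta N,\qquad \int t\pi_{m-1}^2\,d\phi^*=\theta Na(\theta),\qquad \int t\pi_{m-1}^2\,d\beta=Na_m.$$
In particular, $\phi^*$ satisfies (14). Let $\Delta_l^*=\mu_l(\phi^*-\beta)$. Since $t\pi_{m-1}^2=t^{2m-1}-2St^{2m-2}+\cdots$,
$$\Delta_{2m-1}^*+2Sd=N\{\theta a(\theta)-a_m\}=\frac dm\{S-(2m-1)a(\theta)\}.$$
Therefore $\Delta_{2m-1}^*=-\nu\{S+a(\theta)\}$.

The characteristic polynomial $\pi_*$ of $J(\theta)$ vanishes on the support of $\phi^*$, and
$$\pi_*^2=t^{2m}-2\{S+a(\theta)\}t^{2m-1}+\cdots.$$
For every $\phi$ satisfying (14), we conclude that
$$G(\phi)-G(\phi^*)=(\Delta_{2m-1}-\Delta_{2m-1}^*)^2+\nu\int\pi_*^2\,d\phi\ge0.$$
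Equality forces $\phi$ onto the $m$ zeros of $\pi_*$, and (14) then determines its masses. Thus $\phi^*$ is the unique minimizer. ■

In an orthogonal design, the lasso soft thresholds each regression coefficient. Here it soft thresholds the recurrence coefficients $v_{m-1}$ of the true coefficient measure, one at each scale of $\lambda_n$. The correlation function affects only the speed at which the path is traversed.

**Example 2**

Let $\rho(s)=e^{-s^2/2}$, and let $\beta$ be the uniform distribution on $T=[0,2]$. Then $\xi_2/c_2=1$, $a_1=a_2=1$, and $v_1=1/3$. Suppose that $\sqrt n\,h^3\to\infty$ and $\tau/h^2\to\tau_0>0$. The limit has masses $1/2$ at
$$1\pm\sqrt{\max(1/3-\tau_0,\,0)}.$$
As $\tau_0$ grows, the two Gauss–Legendre nodes move together and merge at the mean.

Condition (13) requires the noise to be small. When $\sqrt n\,h^k\to0$, the noise can decide in which direction the $k$th moment is pushed. In the next result, $\Phi$ is the standard normal distribution function.

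**THEOREM 3.** *Assume (A1)–(A3), with normal errors and with $T$ containing more than $k\ge1$ points. Suppose that*
$$h^k\ll n^{-1/2}\ll h^{k-1},\qquad 1\ll\lambda_n\ll nh^{k-1},\qquad \lambda_n/\sqrt n\to\lambda_0\in[0,\infty].$$
*Then there are random measures $Q_n\in\{Q_k^-,Q_k^+\}$ such that $\hat\beta_n-Q_n\xrightarrow{p}0$. If $Q_k^-\ne Q_k^+$, then*
$$P(Q_n=Q_k^-)\to\begin{cases}1/2&\text{if $k$ is odd},\\ \Phi\{\lambda_0\xi_k/(2\sigma)\}&\text{if $k$ is even}.\end{cases}$$

**Proof.** Choose $k+1$ labels converging to distinct points of $T$. For $l\le k$, the $l$th divided difference of $g$ at $l+1$ of the corresponding points $ht_j$ equals $g^{(l)}(0)/l!+O(h)$. Hence the distance from $e_k$ to the span of $\{g(ht):t\in T_n\}$ tends to 0. It follows that $\sqrt n\langle\zeta,e_k\rangle\xrightarrow{d}\mathcal N(0,\sigma^2)$.

For odd $k$, Lemma 2 gives $\sqrt n\,\tau\xi_{nk}=O(\sqrt n\,\tau h)\to0$. For even $k$, this quantity tends to $\lambda_0\xi_k/2$. Thus $P(w_{nk}>0)$ has the stated limit. Moreover, $\sqrt n|w_{nk}|$ is bounded away from 0 on events of probability as close to 1 as we please.

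We have $\eta\ll h^{k-1}$, $h^k+\eta h\ll n^{-1/2}$, and $n^{-1/2}h^k\ll1/n\ll\tau$. Hence (10) and (11) hold on these events. Apply Lemma 4, taking $Q_n=Q_k^-$ when $w_{nk}>0$ and $Q_n=Q_k^+$ otherwise. ■

When $T=[0,L]$ and $\beta$ has infinite support, the lasso therefore chooses between the two Radau rules with equal probabilities for odd $k$. For even $k$, it chooses between the Gauss and Lobatto rules, and a larger penalty favors the Gauss rule.

## 3. OTHER POINTS OF INTEREST

### 3.1. When Is the Lasso Consistent?

For fixed labels, Theorem 1 shows which of the ranges (13) give consistency. Let $r(\beta)$ be the smallest number of pairs of adjacent labels needed to cover the support of $\beta$.

**COROLLARY 1.** *Under the conditions of Theorem 1, with $p\ge2$ fixed labels, the lasso is consistent if and only if $m\ge r(\beta)$.*

**Proof.** By linear programming duality, $Q_{2m}^-=\beta$ if and only if some monic polynomial of degree $2m$ is nonnegative on $T$ and vanishes on the support of $\beta$. If $m\ge r(\beta)$, a product of $m$ factors $(t-t_j)(t-t_{j+1})$, possibly repeated, has these properties.

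Conversely, list the real roots of such a polynomial as $y_1\le\dots\le y_{2q}$, where $q\le m$. The polynomial is negative on each open interval $(y_{2i-1},y_{2i})$. Each closed interval $[y_{2i-1},y_{2i}]$ therefore contains at most two labels, and two such labels are adjacent. These intervals cover the support, so $r(\beta)\le m$. ■

In Example 1, let $\lambda_n=n/(\log n)^\alpha$, where $\alpha>0$ is not an even integer. For fixed nonzero $\beta\ge0$, the lasso is consistent exactly when $\alpha>2r(\beta)-2$. This threshold depends on the arrangement of the nonzero coefficients and not on their sizes.

### 3.2. Other Bridge Estimators

In the same ranges of $\lambda_n$, a simpler argument covers every $\gamma$ and coefficients of either sign.

**THEOREM 4.** *Let the labels, $\beta\in\mathbb R^p$, and $\gamma>0$ be fixed. Assume (A2) and (13) with $m\le p$. Then the distance from the Bridge estimator to the set*
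$$\operatorname{argmin}\Big\{\sum_j|\phi_j|^\gamma:\ \mu_l(\phi)=\mu_l(\beta)\text{ for }l<m\Big\}$$
*tends to 0 in probability.*

**Proof.** Since $p$ is fixed, $\|\zeta\|^2=O_p(1/n)$. Comparison with $\phi=\beta$ gives
$$\sum_j|\hat\beta_{nj}|^\gamma\le\sum_j|\beta_j|^\gamma+\|\zeta\|^2/(2\tau)=O_p(1).$$
By (3) and (6), the criterion (1) divided by $n\tau$ equals, apart from a constant,
$$\sum_{l<m}\frac{c_{nl}^2h^{2l}}{\tau}\left\{M_{nl}(\phi-\beta)-\frac{\langle\zeta,e_l\rangle}{c_{nl}h^l}\right\}^2+2\sum_j|\phi_j|^\gamma+o_p(1),$$
uniformly on bounded sets. The weights of the squares diverge, and the noise terms inside them tend to 0.

Any vector satisfying the moment constraints can be changed by $o_p(1)$, in $m$ coordinates, so that all the squares vanish. As in Lemma 3, every limit point therefore satisfies the constraints and minimizes the penalty subject to them. ■

For ridge regression, the limit is the least squares polynomial of degree less than $m$ fitted to the points $(t_j,\beta_j)$. This parallels the results of Barthelmé et al. (2023). Ridge regression thus preserves $m$ moments and in general no more.

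For the lasso with $\beta\ge0$, the penalty is constant over all nonnegative vectors satisfying these $m$ constraints, so Theorem 4 does not in general identify a limit. This tie is the same one that removes the asymptotic bias in Example 1 of Knight (2008). Under (A3), Theorem 1 shows how it is broken: the lasso matches $m$ further moments, and then minimizes the next one.
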